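\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{enumerate}
\usepackage{natbib}

\declaretheorem{proposition}
\declaretheorem[sibling=proposition]{lemma}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{\bf Counting the curves of Poisson-FOCuS: A short proof by one rotation of the data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Poisson-FOCuS searches a stream of counts for bursts of every length and intensity. Its cost is set by the number of curves it keeps. The main guarantee for the method is that, on background data, this number averages about $\frac12\log T$ at time $T$, and stays bounded if a minimum intensity is imposed. We derive both statements from one identity, whose proof consists of moving the first observation to the end of the sample. The identity allows for the ties that occur in count data, and applying it a second time bounds their effect. No theorem on random walks is assumed. The interval $[\frac12\log T,\frac12(\log T+1)]$ originally stated for the mean is false at some background rates. We prove it for all rates of at least $100$ and all $T\ge2$, and give a corrected bound for every rate and every $T$.
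\end{abstract}

\section{Introduction}

A satellite that watches for gamma ray bursts has to test its photon counts over many timescales with very little computing power. \citet{Ward2022} designed Poisson-FOCuS for this task, building on the Gaussian algorithm of \citet{Romano2023}. It attaches a likelihood ratio curve to each possible start of a burst, and discards the curves that can never again be the largest. The result agrees with a search over all windows, so the case for the method rests on how few curves survive.

Let $N_T$ be the number kept at time $T$ when the counts are independent Poisson with mean $\lambda$. Proposition 7 of \citet{Ward2022} states that
\begin{equation}\label{eq:claim}
\frac{\log T}{2}\le \E N_T\le\frac{\log T+1}{2},
\end{equation}
and their Proposition 8 states that $\E N_T$ is bounded once a minimum burst intensity is fixed. They argue for \eqref{eq:claim} by matching curves with vertices of the convex minorant of a random walk, quoting the law of the number of vertices from \citet{Andersen1954}, and halving by symmetry. Boundedness is argued separately, from resets of a CUSUM statistic and a normal approximation. However, the quoted law is for continuous increments, and Poisson counts are neither continuous nor symmetric. This matters: we show that \eqref{eq:claim} fails for $\lambda=1$ at every $T\ge3$. A proof must therefore both count the vertices and control the effect of ties.

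The most direct earlier way we know to count them is due to \citet{Baxter1961}; see also \citet{VZ2018}. One fixes the two ends of a possible edge of the convex hull and cuts the path into three pieces. The cycle lemma of \citet{Spitzer1956} deals with the middle piece, and a second combinatorial identity sums the outer pieces over all positions of the edge. \citet{Mysliuk2026} recently extended this to planar walks with arbitrary independent and identically distributed steps, obtaining an exact formula with a correction for ties. For the simple random walk, that paper bounds the correction using generating functions, persistence probabilities and local estimates. Another route, which allows ties and gives distributions as well as means, is the path transformation of \citet{AP2011}.

This paper instead asks how the set of slopes of the minorant changes with one more observation. Slopes below the sample mean do not involve the last observation, and slopes above it do not involve the first. Moving the first observation to the end then shows that every change cancels in expectation, except at the sample mean itself. No edge has to be located and the path is never cut. The argument needs only exchangeability, so it remains valid given the sample mean, and this bounds the ties with no new tool.

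The device of dropping the first or last step, according to the sign of the total, comes from Dyson's proof of the formula for the expected maximum of a random walk, given in \citet{Kac1954}. Our factor $1/n$ comes from the argument behind Spitzer's cycle lemma. The formula we reach is a version, for exchangeable data and a given set of slopes, of equation (18) of \citet{Mysliuk2026}. What we believe to be new is its proof by one rotation, its use to bound its own correction term, and the resulting bounds for Poisson data.

Section \ref{sec:model} sets up the notation. Section \ref{sec:pruning} turns curves into slopes and states the identity. Section \ref{sec:theory} gives the bounds on the cost, together with the counterexamples to \eqref{eq:claim}, and a discussion follows. The proofs are collected in the Appendix. The only outside result they use is a bound on the median of a Poisson distribution.

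\section{Modelling framework}\label{sec:model}

Unless stated otherwise, $X_1,X_2,\ldots$ are independent $\text{Poisson}(\lambda)$ counts, with $\lambda>0$. Write $Z_0=0$ and $Z_t=X_1+\cdots+X_t$. Let $\bar X_{s:t}$ be the mean of $X_s,\ldots,X_t$, and put $\bar X_n=\bar X_{1:n}$ and $H_T=\sum_{n=1}^T1/n$.

The log-likelihood ratio at time $T$ for a burst that starts at $\tau$ and multiplies the rate by $\mu$ is the logarithm curve
\[
C^{(T)}_\tau(\mu)=\sum_{t=\tau}^T\left[X_t\log\mu-\lambda(\mu-1)\right].
\]
We include the empty sum $C^{(T)}_{T+1}=0$, so that the test statistic is $S_T(\mu)=\max_{1\le\tau\le T+1}C^{(T)}_\tau(\mu)$.

Fix $\mu_{\min}\ge1$, where $\mu_{\min}=1$ means that no minimum intensity is imposed. A start point $\tau\le T$ is \emph{kept} at time $T$ if, for some $\mu>\mu_{\min}$, its curve is strictly above all the others, including the zero curve. We write $\mathfrak I_T$ for the set of kept points and $N_T=|\mathfrak I_T|$. This is the quantity analysed by \citet{Ward2022}. As in their analysis, it excludes redundant curves that an implementation holds because it postpones pruning checks.

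\section{Functional pruning}\label{sec:pruning}

\subsection{Logarithm curves as lines}

Define
\[
c(\mu)=\lambda\,\frac{\mu-1}{\log\mu}=\lambda\int_0^1\mu^s\,ds,
\]
which increases continuously from $c(1)=\lambda$ to infinity. For $\mu>1$ and $c=c(\mu)$ we have
\begin{equation}\label{eq:lines}
\frac{C^{(T)}_{t+1}(\mu)}{\log\mu}=(Z_T-cT)-(Z_t-ct),\qquad 0\le t\le T.
\end{equation}
So finding the highest curve means minimising $Z_t-ct$. This link between pruning and convexity is well known \citep{Romano2023,Ward2022,Ward2023}. We record it through the sets
\[
K_n=\Bigl\{c\in\mathbb R:\ \min_{0\le t\le n}(Z_t-ct)\text{ is attained at more than one }t\Bigr\}.
\]
Thus $K_0$ is empty, and $K_n$ is the set of at most $n$ distinct slopes of the convex minorant of $Z_0,\ldots,Z_n$.

\begin{restatable}{proposition}{curvesslopes}\label{prop:slopes}
For any real data, $N_T=|K_T\cap(c(\mu_{\min}),\infty)|$. For $\mu\ge\mu_{\min}$, the statistic $S_T(\mu)$ is the maximum of zero and the kept curves. Also $\mathfrak I_{T+1}\subseteq\mathfrak I_T\cup\{T+1\}$.
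\end{restatable}

The last two statements say that pruning loses nothing, now or later. Equation \eqref{eq:lines} also gives the pruning rule, Proposition 5 of \citet{Ward2022}, which we include although the counting does not need it. Say that one curve \emph{dominates} another if its positive part is at least as large at every $\mu\ge1$.

\begin{restatable}{proposition}{pruningrule}\label{prop:rule}
Let $\tau<\sigma\le T$, with $\bar X_{\tau:\sigma-1}>\lambda$ and $\bar X_{\sigma:T}>\lambda$. Then $C^{(T)}_\sigma$ does not dominate $C^{(T)}_\tau$. The curve $C^{(T)}_\tau$ dominates $C^{(T)}_\sigma$ exactly when $\bar X_{\sigma:T}\le\bar X_{\tau:T}$, that is, when $\bar X_{\sigma:T}\le\bar X_{\tau:\sigma-1}$.
\end{restatable}

\subsection{Adding one observation}

All our bounds come from the following identity.

\begin{restatable}{proposition}{rotation}\label{prop:identity}
Let $X_1,\ldots,X_T$ be any exchangeable real random variables. For every Borel set $B$,
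\[
\E|K_T\cap B|=\sum_{n=1}^T\frac1n\,\P\bigl(\bar X_n\in B\setminus K_{n-1}\bigr).
\]
\end{restatable}

The proof is in Appendix \ref{app:rotation}. On a given path, the $n$th observation may remove many slopes. The identity says that on average it acts as if it removed none, and inserted the slope $\bar X_n$ with probability $1/n$. A tie is the event that this slope is already there.

\section{Theoretical evaluation}\label{sec:theory}

\subsection{Computational cost}

\begin{restatable}{proposition}{logcurves}\label{prop:log}
Let $\mu_{\min}=1$.
\begin{enumerate}[(a)]
\item If the counts are replaced by independent draws from a continuous distribution symmetric about $\lambda$, then $\E N_T=H_T/2$, and \eqref{eq:claim} holds for all $T\ge1$.
\item For Poisson counts, for every $\lambda>0$ and $T\ge1$,
\[
\left|\E N_T-\frac{H_T}{2}\right|\le\frac4{\sqrt\lambda}.
\]
\item For Poisson counts with $\lambda\ge100$, \eqref{eq:claim} holds for all $T\ge2$. If $\lambda$ is any positive integer, the upper bound in \eqref{eq:claim} holds for all $T\ge1$.
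\end{enumerate}
\end{restatable}

Part (a) is the statement under the assumptions that the original argument uses. Parts (b) and (c) concern the actual model. In particular \eqref{eq:claim} holds at every $T$ for $\lambda=100$, the rate in the cost comparison of \citet{Ward2022}. A grid of windows of lengths $1,2,4,\ldots$ has $\lfloor\log_2T\rfloor+1$ members at time $T$. By (b), at every background rate the ratio of expected curves to windows tends to $(\log2)/2\approx0.35$.

\subsection{Minimum $\mu$ value}

A minimum intensity only changes the set $B$ in Proposition \ref{prop:identity}, and we get an explicit bound.

\begin{restatable}{proposition}{boundedcurves}\label{prop:bounded}
For every $\lambda>0$, $\mu_{\min}>1$ and $T\ge1$,
\[
\E N_T\le\log\left(1+\frac{2}{\lambda(\sqrt{\mu_{\min}}-1)^2}\right).
\]
\end{restatable}

For example, with $\lambda=100$ and $\mu_{\min}=1.015$ fewer than six curves are kept on average, however long the algorithm runs.

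\subsection{Where the original interval fails}

Restrictions on both $\lambda$ and $T$ are needed in Proposition \ref{prop:log}(c).

\begin{restatable}{proposition}{counterexamples}\label{prop:false}
Let $\mu_{\min}=1$. The lower bound in \eqref{eq:claim} fails for $\lambda=1$ and every $T\ge3$. The upper bound fails at $T=1$ whenever the fractional part of $\lambda$ exceeds $\log2$. No bound on $|\E N_T-\frac12\log T|$ holds uniformly in both $\lambda$ and $T$.
\end{restatable}

\section{Discussion}

The cost of Poisson-FOCuS is governed by one sum, whose $n$th term is $1/n$ times the probability that the mean of $n$ counts exceeds a threshold and is not already a slope. When the threshold is the background rate, this probability is close to one half and the sum grows like $\frac12\log T$. When the threshold is higher, it decays geometrically and the sum converges. The discreteness and skewness of the counts affect only the additive constant, so the practical conclusion of \citet{Ward2022} stands.

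The constants $4$ and $100$ in Proposition \ref{prop:log} have not been optimised, and we have not found the exact set of rates below $100$ at which \eqref{eq:claim} holds. Like the original statements, ours assume a constant background. Binned counts from a varying background are not exchangeable, and would need a different argument.

\begin{thebibliography}{99}

\bibitem[Abramson and Pitman(2011)]{AP2011}
Abramson, J. and Pitman, J. (2011), `Concave majorants of random walks and related Poisson processes', \emph{Combinatorics, Probability and Computing} {\bf 20}, 651--682.

\bibitem[Baxter(1961)]{Baxter1961}
Baxter, G. (1961), `A combinatorial lemma for complex numbers', \emph{Annals of Mathematical Statistics} {\bf 32}, 901--904.

\bibitem[Choi(1994)]{Choi1994}
Choi, K. P. (1994), `On the medians of gamma distributions and an equation of Ramanujan', \emph{Proceedings of the American Mathematical Society} {\bf 121}, 245--251.

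\bibitem[Kac(1954)]{Kac1954}
Kac, M. (1954), `Toeplitz matrices, translation kernels and a related problem in probability theory', \emph{Duke Mathematical Journal} {\bf 21}, 501--509.

\bibitem[Mysliuk(2026)]{Mysliuk2026}
Mysliuk, A. O. (2026), `On the number of edges of the convex hull of a planar random walk without the general position assumption', arXiv:2612.14143.

\bibitem[Romano et~al.(2023)]{Romano2023}
Romano, G., Eckley, I., Fearnhead, P. and Rigaill, G. (2023), `Fast online changepoint detection via functional pruning CUSUM statistics', \emph{Journal of Machine Learning Research} {\bf 24}. arXiv:2110.08205.

\bibitem[Sparre Andersen(1954)]{Andersen1954}
Sparre Andersen, E. (1954), `On the fluctuations of sums of random variables II', \emph{Mathematica Scandinavica} {\bf 2}, 195--223.

\bibitem[Spitzer(1956)]{Spitzer1956}
Spitzer, F. (1956), `A combinatorial lemma and its application to probability theory', \emph{Transactions of the American Mathematical Society} {\bf 82}, 323--339.

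\bibitem[Vysotsky and Zaporozhets(2018)]{VZ2018}
Vysotsky, V. and Zaporozhets, D. (2018), `Convex hulls of multidimensional random walks', \emph{Transactions of the American Mathematical Society} {\bf 370}, 7985--8012.

\bibitem[Ward et~al.(2022)]{Ward2022}
Ward, K., Dilillo, G., Eckley, I. and Fearnhead, P. (2022), `Poisson-FOCuS: An efficient online method for detecting count bursts with application to gamma ray burst detection', arXiv:2208.01494, version of August 2022.

\bibitem[Ward et~al.(2023)]{Ward2023}
Ward, K., Romano, G., Eckley, I. and Fearnhead, P. (2023), `A constant-per-iteration likelihood ratio test for online changepoint detection for exponential family models', arXiv:2302.04743.

\end{thebibliography}

\appendix

\section{Conditions for pruning}

\curvesslopes*

\begin{proof}[Proof of Proposition \ref{prop:slopes}]
Put $c_0=c(\mu_{\min})$. By \eqref{eq:lines}, the point $t+1$ is kept exactly when $t<T$ and $t$ is the unique minimiser of $Z_t-ct$ over $0\le t\le T$ for some $c>c_0$. The lines $c\mapsto Z_t-ct$ have distinct slopes, so the breakpoints of their lower envelope form the set $K_T$. On $(c_0,\infty)$ the envelope therefore has $|K_T\cap(c_0,\infty)|+1$ pieces, each from a different line. The last piece has $t=T$, and the others are the kept points.

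Away from the finitely many breakpoints the highest curve is unique, so it is kept or is the zero curve. The second statement follows by continuity. For the third, a point $t<T$ that is the unique minimiser over $\{0,\ldots,T+1\}$ is also the unique minimiser over $\{0,\ldots,T\}$.
\end{proof}

\pruningrule*

\begin{proof}[Proof of Proposition \ref{prop:rule}]
Dividing by $\log\mu$ turns $C^{(T)}_\tau$ into the line $\ell_\tau(c)=(T-\tau+1)(\bar X_{\tau:T}-c)$, and likewise for $\sigma$. The hypotheses say that $\ell_\tau(\lambda)>\ell_\sigma(\lambda)>0$, which gives the first claim on taking $c$ just above $\lambda$. Domination by $C^{(T)}_\tau$ means that $\ell_\tau\ge\ell_\sigma$ on $[\lambda,\bar X_{\sigma:T}]$. This holds at the left endpoint, so it holds throughout exactly when $\ell_\tau(\bar X_{\sigma:T})\ge0$, that is, when $\bar X_{\sigma:T}\le\bar X_{\tau:T}$. The other form follows because $\bar X_{\tau:T}$ is an average of $\bar X_{\tau:\sigma-1}$ and $\bar X_{\sigma:T}$ with positive weights.
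\end{proof}

\section{Bounds on numbers of curves}

\subsection{The rotation argument}\label{app:rotation}

\rotation*

\begin{proof}[Proof of Proposition \ref{prop:identity}]
Fix $1\le n\le T$, and write $m=\bar X_n$ and $f_c(t)=Z_t-ct$. Let $K'$ be the set of $c$ for which $f_c$ has more than one minimiser on $\{1,\ldots,n\}$. Let $M$ be the set of minimisers of $f_m$ on $\{0,\ldots,n-1\}$. Since $f_c(n)-f_c(0)=n(m-c)$, there are three cases for the minimum of $f_c$ on $\{0,\ldots,n\}$.
\begin{itemize}
\item If $c<m$, then $n$ is not a minimiser, so $c\in K_n$ if and only if $c\in K_{n-1}$.
\item If $c>m$, then $0$ is not a minimiser, so $c\in K_n$ if and only if $c\in K'$.
\item If $c=m$, then $n$ is a minimiser exactly when $0$ is. So $m\in K_n$ if and only if $|M|\ge2$ or $M=\{0\}$, whereas $m\in K_{n-1}$ if and only if $|M|\ge2$.
\end{itemize}
With $B_m=B\cap(m,\infty)$, these give
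\begin{equation}\label{eq:step}
|K_n\cap B|-|K_{n-1}\cap B|
=|K'\cap B_m|-|K_{n-1}\cap B_m|+\mathbf 1\{m\in B,\ M=\{0\}\}.
\end{equation}

Now replace $(X_1,\ldots,X_n)$ by $(X_2,\ldots,X_n,X_1)$. This preserves the law of the data and the value of $m$, and turns $f_c(t)$ into $f_c(t+1)-f_c(1)$ for $0\le t<n$. It therefore turns $K_{n-1}$ into $K'$, so the first two terms on the right of \eqref{eq:step} cancel in expectation. As $f_m(n)=f_m(0)$, it also turns $M$ into $M-1$ modulo $n$. So the $n$ disjoint events $\{m\in B,\ M=\{t\}\}$, $0\le t<n$, are equally likely. Their union is $\{m\in B\setminus K_{n-1}\}$. Hence
\[
\E|K_n\cap B|-\E|K_{n-1}\cap B|=\frac1n\,\P(\bar X_n\in B\setminus K_{n-1}),
\]
and we sum over $n$.
\end{proof}

\subsection{No minimum intensity}

We first record two standard facts about a single Poisson variable $Y$ with mean $\nu>0$. Its median is the least integer $s$ with $\P(Y\le s)\ge\frac12$, and \citet{Choi1994} proved that
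\begin{equation}\label{eq:median}
\nu-\log2\le\operatorname{median}(Y)<\nu+\tfrac13.
\end{equation}

\begin{lemma}\label{lem:poisson}
Both $\max_s\P(Y=s)$ and $|\P(Y>\nu)-\frac12|$ are at most $(2e\nu)^{-1/2}$. If $\nu$ is an integer, then $\P(Y>\nu)\le\frac12$.
\end{lemma}

\begin{proof}
Maximising over $\nu$ gives $\sqrt\nu\,\P(Y=s)\le u_s$, where $u_s=(s+\frac12)^{s+1/2}e^{-s-1/2}/s!$. By concavity, $\log(u_s/u_{s-1})=\int_{s-1/2}^{s+1/2}\log x\,dx-\log s\le0$. Hence $u_s\le u_0=(2e)^{-1/2}$.

Let $k=\lfloor\nu\rfloor$. By \eqref{eq:median} the median is $k$ or $k+1$, so $\P(Y\le k-1)<\frac12\le\P(Y\le k+1)$. Thus $\P(Y\le k)$ is within $\max_s\P(Y=s)$ of $\frac12$. If $\nu$ is an integer, the median is $\nu$.
\end{proof}

\logcurves*

\begin{proof}[Proof of Proposition \ref{prop:log}]
Put $p_n=\P(\bar X_n>\lambda)$. Propositions \ref{prop:slopes} and \ref{prop:identity}, with $B=(\lambda,\infty)$, give
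\begin{equation}\label{eq:exact}
\E N_T=\sum_{n=1}^T\frac{p_n}{n}-D_T,\qquad
D_T=\sum_{n=1}^T\frac1n\,\P(\bar X_n>\lambda,\ \bar X_n\in K_{n-1}).
\end{equation}

(a) Here $p_n=\frac12$. The finite set $K_{n-1}$ is determined by $X_1,\ldots,X_{n-1}$, and $X_n$ is continuous and independent of these, so $D_T=0$. Finally, $\log T\le H_T\le\log T+1$.

(b) Put $\delta=(2e\lambda)^{-1/2}$ and $p=\sup_np_n$. Lemma \ref{lem:poisson}, applied to $Z_n$, gives $|p_n-\frac12|\le\delta/\sqrt n$. Hence
\begin{equation}\label{eq:skew}
\left|\sum_{n=1}^T\frac{p_n}{n}-\frac{H_T}{2}\right|\le\delta\sum_{n=1}^Tn^{-3/2}\le\zeta(3/2)\,\delta<2.62\,\delta.
\end{equation}

To bound the ties, condition on $\bar X_n=c$, for any possible value $c$. The variables $X_1,\ldots,X_{n-1}$ are still exchangeable, so Proposition \ref{prop:identity} with $B=\{c\}$ gives
\[
\P(c\in K_{n-1}\mid\bar X_n=c)\le\sum_{j=1}^{n-1}\frac1j\,\P(\bar X_j=c\mid\bar X_n=c).
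\]
Multiply by $\P(\bar X_n=c)$ and sum over $c>\lambda$ to obtain
\[
\P(\bar X_n>\lambda,\ \bar X_n\in K_{n-1})\le\sum_{j=1}^{n-1}\frac1j\,\P(\bar X_j=\bar X_n>\lambda)\le\sum_{j=1}^{n-1}\frac{p\,\delta}{j\sqrt{n-j}}.
\]
The last step is Lemma \ref{lem:poisson} again: once $Z_j$ is given, $\bar X_j=\bar X_n$ prescribes the value of the independent $\text{Poisson}((n-j)\lambda)$ variable $Z_n-Z_j$. Put $k=n-j$, and use $\sum_{j\ge1}1/(j(j+k))=H_k/k$ and $\sum_{k\ge i}k^{-3/2}\le i^{-3/2}+2i^{-1/2}$. Then
\begin{equation}\label{eq:ties}
0\le D_T\le p\,\delta\sum_{k\ge1}\frac{H_k}{k^{3/2}}
=p\,\delta\sum_{i\ge1}\frac1i\sum_{k\ge i}k^{-3/2}
\le p\,\delta\,[\zeta(5/2)+2\zeta(3/2)]<6.6\,p\,\delta.
\end{equation}
As $p\le1$, \eqref{eq:exact}--\eqref{eq:ties} give $|\E N_T-H_T/2|\le9.22\,\delta<4/\sqrt\lambda$.

(c) If $\lambda\ge100$, then $\delta<0.043$ and $p\le\frac12+\delta<0.543$. So \eqref{eq:exact}--\eqref{eq:ties} give
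\[
-0.27<\E N_T-H_T/2<0.12.
\]
The sequence $H_T-\log T$ decreases to Euler's constant, and lies in $(0.57,0.74)$ for $T\ge3$. This proves the lower bound in \eqref{eq:claim} for all $T$, and the upper bound for $T\ge3$. For $T=2$, the first inequality in \eqref{eq:skew} gives $\E N_2\le\frac34+2\delta<0.84<(\log2+1)/2$.

If $\lambda$ is an integer, then every $p_n\le\frac12$, so $\E N_T\le H_T/2\le(\log T+1)/2$.
\end{proof}

\subsection{A minimum intensity}

\boundedcurves*

\begin{proof}[Proof of Proposition \ref{prop:bounded}]
Write $\mu=\mu_{\min}$ and $\kappa=\lambda(\sqrt\mu-1)^2/2$. The event $\bar X_n>c(\mu)$ is the event $C^{(n)}_1(\mu)>0$. By Markov's inequality its probability is at most
\[
\E\exp\{C^{(n)}_1(\mu)/2\}=\exp\{n\lambda(\sqrt\mu-1)-n\lambda(\mu-1)/2\}=e^{-n\kappa}.
\]
Propositions \ref{prop:slopes} and \ref{prop:identity}, with $B=(c(\mu),\infty)$, now give
\[
\E N_T\le\sum_{n\ge1}\frac{e^{-n\kappa}}{n}=\log\left(1+\frac1{e^\kappa-1}\right)\le\log\left(1+\frac1\kappa\right).\qedhere
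\]
\end{proof}

\section{Counterexamples}

\counterexamples*

\begin{proof}[Proof of Proposition \ref{prop:false}]
For $\lambda=1$, \eqref{eq:exact} gives
\[
\E N_3\le(1-2e^{-1})+\frac{1-5e^{-2}}{2}+\frac{1-13e^{-3}}{3}<0.544<\frac{\log3}{2}.
\]
Each later step $n$ adds at most $p_n/n\le1/(2n)<\frac12[\log n-\log(n-1)]$, so the failure persists.

If the fractional part of $\lambda$ exceeds $\log2$, then by \eqref{eq:median} the median of $X_1$ exceeds $\lfloor\lambda\rfloor$. Hence $\E N_1=\P(X_1>\lambda)>\frac12$.

Finally, $p_n\le\P(Z_n\ge1)\le n\lambda$, so $\E N_T\le\lambda T$. Take $\lambda=1/T$ and let $T\to\infty$.
\end{proof}

\end{document}
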